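# When is equal spacing of jumps optimal for a network of hybrid systems?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network in which flows destabilize some subsystems and jumps destabilize others needs suitably timed jumps. We ask whether uneven timing can do better than equal spacing with the same mean, in the worst case over all networks with given exponential Lyapunov rates and given gains. For linear gains in implication form that satisfy the small-gain condition, and jumps at distinct instants, it cannot. For linear gains in dissipative form with uncoupled jumps, equal spacing is optimal for all rates if and only if every feedback loop has the same gain as its reversal. If one loop violates this condition, then for suitable rates uneven timing reduces the required jump frequency by an arbitrarily large factor. The main tool is a sharp spectral radius inequality for products of nonnegative matrices.

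## 1 Introduction

Lyapunov small-gain theorems deduce input-to-state stability (ISS) of a network from the rates and gains of its components [8, 15]. If the flows or the jumps of a component are destabilizing, the jump frequency must also be restricted, usually by an average dwell-time (ADT) or a reverse ADT condition [7, 11]. Mironchenko, Yang and Liberzon [17] treat networks containing both kinds of components. Their method confines the jump frequency to a window, and it enlarges the gains by a factor that grows with the permitted irregularity of the jump times.

In this literature, irregularity is something to be tolerated. We ask whether it can be useful: *if equally spaced jumps fail to stabilize a network, can another timing succeed?* For a single subsystem with exponential rates the answer is no, because the Lyapunov estimate depends only on the elapsed time and the number of jumps. In a network, the positions of the jumps matter too. For general sampled-data systems, alternating between two destabilizing periods can give stability [12]. For positive impulsive systems, stability under equal spacing has a spectral characterization [4], but we know of no result deciding when equal spacing is the best timing.

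The closest results come from matrix analysis. Clairambault, Gaubert and Perthame [6] bound the spectral radius of a product of nonnegative matrices from below through their entrywise geometric mean, in the spirit of Kingman [14]. This would settle the question for a flow matrix $A$ if the entries of $e^{tA}$ were log-convex in $t$. A nonzero off-diagonal entry never is, since it vanishes at $t=0$. Ando, Hiai and Okubo [3] asked whether equal exponents minimize the modulus of the trace of a word in two positive semidefinite matrices. This is false in general [18]. Carlen and Lieb [5, Theorem 2.7] proved it for words with four factors under a sign condition. Their result contains the trace analogue of our Theorem 3 for two jumps, a diagonal jump matrix and a symmetric flow matrix. Symmetrizability also underlies other spectral radius comparisons [2, 9].

In Section 2 we make the question precise. In Section 3 we show that equal spacing is optimal, among timings with distinct jump instants, for the implication-form estimates of [17] with linear gains satisfying the small-gain condition. In Section 4 we turn to dissipative estimates with linear gains. We prove a spectral radius inequality for any number of jumps and, for uncoupled jumps, determine exactly which gain matrices make equal spacing optimal for all rates. We also show by example that the result of Section 3 fails for nonlinear gains. Section 5 concludes.

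## 2 Framework for timed hybrid networks

Inequalities, maxima, minima, exponentials and logarithms of vectors are taken componentwise. We write $\mathbf 1$ for the vector of ones, $|\cdot|_\infty$ for the maximum norm and $\rho$ for the spectral radius. A matrix is *nonnegative* if all its entries are, and *Metzler* if its off-diagonal entries are nonnegative.

Consider an interconnection of $n$ hybrid subsystems
$$
\dot x_i\in F_i(x,u),\quad (x,u)\in\mathcal C,\qquad\qquad x_i^+\in G_i(x,u),\quad (x,u)\in\mathcal D. \tag{1}
$$
Solution pairs $(x,u)$ are defined on hybrid time domains as in [10, 17]. As in [17], the set-valued maps need not be regular or bounded.

Each subsystem has a function $V_i$ that is locally Lipschitz outside a compact set $\mathcal A_i$ and lies between two $\mathcal K_\infty$ functions of the distance $|x_i|_{\mathcal A_i}$. Put $\mathcal A:=\mathcal A_1\times\dots\times\mathcal A_n$ and $v:=(V_1(x_1),\dots,V_n(x_n))$. A set of solution pairs is *pre-ISS* if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ such that all its members satisfy
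$$
|x(t,j)|_{\mathcal A}\le\max\{\beta(|x(0,0)|_{\mathcal A},t+j),\ \gamma(\|u\|_{(t,j)})\}.
$$

The *Lyapunov data* consist of rates $c,d\in\mathbb R^n$ and two nonnegative matrices with zero diagonal: the flow gains $\Gamma_M=(\chi_{ij})$ and the jump gains $K_M=(\kappa_{ij})$. Let $C:=\operatorname{diag}(c)$. The jumps are *uncoupled* if $K_M=0$.

Below, $\chi\in\mathcal K$ is an external gain. Flow inequalities are required for $(x,u)\in\mathcal C$ with $x_i\notin\mathcal A_i$, for the Dini derivative in every direction of $F_i(x,u)$. Jump inequalities are required for $(x,u)\in\mathcal D$ and all $x_i^+\in G_i(x,u)$.

**Definition 1.** The interconnection (1) has the data in *implication form* if
$$
v_i\ge\max\{\Gamma_i(v),\chi(|u|)\}\ \Rightarrow\ \dot V_i\le-c_iv_i,\qquad V_i(x_i^+)\le\max\{J_i(v),\chi(|u|)\}. \tag{2}
$$
Here $\Gamma_i(v)$ is either $\max_j\chi_{ij}v_j$ or $\sum_j\chi_{ij}v_j$, the operator $K$ is built from $K_M$ in the same way, and $J_i(v):=\max\{e^{-d_i}v_i,K_i(v)\}$. The *small-gain condition* holds if $\Gamma(s)<s$ for some vector $s>0$.

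The interconnection has the data in *dissipative form* if
$$
\dot V_i\le (Av)_i+\chi(|u|),\qquad V_i(x_i^+)\le (Jv)_i+\chi(|u|), \tag{3}
$$
where $A:=\Gamma_M-C$ and $J:=\operatorname{diag}(e^{-d})+K_M$.

The candidate exponential ISS Lyapunov functions with linear gains in [17] satisfy (2) with $K=\Gamma$.

**Definition 2.** A *timing* is a sequence $\theta=(T_1,T_2,\dots)$ of positive numbers. It has jump times $t_m:=T_1+\dots+T_m$ and hybrid time domain $E_\theta:=\bigcup_{m\ge0}[t_m,t_{m+1}]\times\{m\}$. For given data in a given form, its *growth rate* is
$$
\lambda(\theta):=\sup\ \limsup_{m\to\infty}\frac1m\ln|v(t_m,m)|_\infty .
$$
The supremum is over all interconnections with these data and all their solutions on $E_\theta$ with zero input. The timing is *stabilizing* if $v(t_m,m)\to0$ for all these solutions. For the *equal spacing* $\theta=(T,T,\dots)$ we write $E_T$ and $\lambda(T)$.

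**Definition 3.** *Equal spacing is optimal* for the data if, for every timing $\theta$, one of the solutions in Definition 2 satisfies, for some $b>0$,
$$
|v(t_m,m)|_\infty\ge b\,e^{m\lambda(t_m/m)}\qquad\text{for all }m\ge1. \tag{4}
$$

**Remark 1.** Inequality (4) gives $\lambda(\theta)\ge\limsup_m\lambda(t_m/m)$. It also shows that if $\theta$ is stabilizing, however slowly, then $\lambda(t_m/m)<0$ for all large $m$. We will see that in both forms $\lambda(T)<0$ implies pre-ISS under the equal spacing $T$. No periodicity or dwell-time condition is imposed on $\theta$.

## 3 Interconnections in implication form

Let $\Omega:=\{p\in\mathbb R^n:\Gamma(e^p)\le e^p\}$. Denote by $h(T)$ the infimum of all $\ell\in\mathbb R$ for which there exist $p,q$ with
$$
p,q\in\Omega,\qquad q\ge p-Tc,\qquad \ln J(e^q)\le p+\ell\mathbf 1. \tag{5}
$$
The functions $e^{-p_i}\Gamma_i(e^p)$ and $\ln J_i(e^q)$ are convex, so (5) defines a convex set of points $(T,p,q,\ell)$. Under the small-gain condition, (5) holds with $p=\ln s$, $q=p+T|c|_\infty\mathbf 1$ and large $\ell$. Moreover, (5) forces $\ell\ge-c_iT-d_i$. Hence $h$ is finite and convex.

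**Theorem 1.** *Consider data in implication form that satisfy the small-gain condition. Then equal spacing is optimal, and $\lambda(T)=h(T)$ for all $T>0$. If $h(T)<0$, then for every interconnection with these data, the set of solution pairs defined on $E_T$ or on an initial part of it is pre-ISS.*

*Proof.* First, we bound $\lambda(T)$ from above, using exponential clock weights as in [15, 17]. Let $(p,q,\ell)$ satisfy (5), and put $z(\tau):=\exp(p+\tau(q-p)/T)$ for $\tau\in[0,T]$. By (5) and convexity of $\Omega$,
$$
\Gamma(z)\le z,\qquad \dot z_i\ge-c_iz_i,\qquad J(z(T))\le e^\ell z(0).
$$
Along a solution define $W(t,m):=\max_i v_i(t,m)/z_i(t-mT)$. Fix a final hybrid time, let $\|u\|$ be the input norm up to that time, and put $\bar u:=\chi(\|u\|)/\min_{i,\tau}z_i(\tau)$.

Where $W>\bar u$, the function $W$ is locally absolutely continuous in $t$. There, every maximizing index satisfies $v_i\ge\chi(\|u\|)$ and $v_i=Wz_i\ge\Gamma_i(Wz)\ge\Gamma_i(v)$. Thus (2) gives $\dot W\le0$ almost everywhere on this set. At jumps, $W^+\le\max\{e^\ell W,\bar u\}$.

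For zero input we obtain $\lambda(T)\le\ell$, and hence $\lambda(T)\le h(T)$. For $\ell<0$ we obtain $W(t,m)\le\max\{e^{\ell m}W(0,0),\bar u\}$. Since $t\le(m+1)T$, this proves pre-ISS.

Second, we construct a worst-case interconnection. Let $H(v):=\max\{v,\Gamma(v)\}$. For $v>0$, the iterates $H^k(v)$ are nondecreasing and bounded by $(\max_iv_i/s_i)s$. Their limit $\Gamma^*(v)$ is positively homogeneous in $v$ and satisfies
$$
\Gamma^*(v)\ge v,\qquad \ln\Gamma^*(v)\in\Omega,\qquad \max_i\Gamma_i^*(v)/s_i=\max_iv_i/s_i. \tag{6}
$$
Take scalar states $x_i\ge0$ with $V_i(x_i)=x_i$, allow flows and jumps everywhere, and set
$$
F_i(x):=\begin{cases}(-\infty,-c_ix_i]&\text{if }x_i\ge\Gamma_i(x),\\ \mathbb R&\text{otherwise,}\end{cases}\qquad G_i(x):=\{J_i(x)\}.
$$
This interconnection satisfies (2), and positive multiples of solutions are solutions.

We claim that, given $v>0$ and $\eta\in(0,1)$, it can flow from $v$ to $\eta\Gamma^*(v)$ in any sufficiently short time. Take $\zeta<1$ close to $1$ and traverse the segment from $v$ to $\zeta H(v)$ at a large constant speed. On this segment $x\ge\zeta v$, and each coordinate is of one of two kinds.

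- If $H_i(v)=v_i$, then $x_i$ decreases as fast as we like, which $F_i$ permits.
- If $H_i(v)>v_i$, then $x_i$ increases. Before the endpoint, $x_i<\zeta\Gamma_i(v)\le\Gamma_i(x)$, so $F_i(x)=\mathbb R$.

Choose $k$ with $H^k(v)>\eta\Gamma^*(v)$. For $\zeta$ close enough to $1$, $k$ such moves lead to $\zeta^kH^k(v)>\eta\Gamma^*(v)$. A final fast decrease of all coordinates proves the claim.

Given a timing $\theta$, let $y^0=w^0:=s$ and define
$$
z^k:=\Gamma^*(e^{-T_kC}w^{k-1}),\qquad y^k:=J(z^k),\qquad w^k:=\Gamma^*(y^k).
$$
For $\eta\in(0,1)$ and small $\varepsilon>0$, the interconnection can flow along
$$
y^{k-1}\ \to\ \eta w^{k-1}\ \to\ \eta^2e^{-T_kC}w^{k-1}\ \to\ \eta^3z^k
$$
in times $\varepsilon$, $T_k-2\varepsilon$ and $\varepsilon$. The first and last legs use the claim. On the middle leg each $\ln x_i$ is affine in time, with slope at most $-c_i$ once $\ln\eta\le2\varepsilon c_i$. Choosing $\eta=\eta_k$ with $\prod_k\eta_k^3\ge1/2$, we obtain a solution on $E_\theta$ with $x(t_m,m)\ge y^m/2$ for all $m$.

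Last, we average logarithms, as in [6]. The vectors $p^k:=\ln w^k$ and $q^k:=\ln z^k$ lie in $\Omega$ and satisfy $q^k\ge p^{k-1}-T_kc$ and $\ln J(e^{q^k})\le p^k$. By convexity, $p:=\frac1m\sum_{k=1}^mp^{k-1}$ and $q:=\frac1m\sum_{k=1}^mq^k$ lie in $\Omega$, and
$$
q\ge p-\frac{t_m}{m}c,\qquad \ln J(e^q)\le p+\frac{p^m-p^0}{m}.
$$
The definition of $h$ and (6) now give
$$
e^{mh(t_m/m)}\le\max_i\frac{w_i^m}{s_i}=\max_i\frac{y_i^m}{s_i}\le\frac{2|x(t_m,m)|_\infty}{\min_is_i}.
$$
For equal spacing this shows $\lambda(T)\ge h(T)$, so $\lambda(T)=h(T)$. For general $\theta$ it is then (4). ∎

Together with Remark 1, the theorem reduces the search over all timings to a finite-dimensional convex problem.

**Corollary 2.** *Under the assumptions of Theorem 1, a stabilizing timing exists if and only if (5) has a solution with $T>0$ and $\ell<0$. If the gains are combined by maxima, (5) is a finite system of linear inequalities.*

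## 4 Interconnections in dissipative form

Suppose now that (3) holds. Since $A$ is Metzler and $J$ is nonnegative, the comparison principle gives, for zero input,
$$
v(t_m,m)\le M_m\,v(0,0),\qquad M_m:=Je^{T_mA}\cdots Je^{T_1A}.
$$
Equality holds for the linear interconnection
$$
\dot x=Ax,\qquad x^+=Jx,\qquad x\ge0,\qquad V_i(x_i)=x_i. \tag{7}
$$
Consequently,
$$
\lambda(\theta)=\limsup_{m\to\infty}\frac1m\ln|M_m\mathbf 1|_\infty,\qquad \lambda(T)=\ln\rho(Je^{TA}). \tag{8}
$$
If $\lambda(T)<0$, variation of constants gives pre-ISS under the equal spacing $T$. Since $|M_m\mathbf 1|_\infty\ge\rho(M_m)$, we seek a lower bound on $\rho(M_m)$.

### 4.1 A spectral radius inequality

The following lemma replaces the missing log-convexity of the entries of $e^{tA}$.

**Lemma 1.** *If $S$ is a symmetric Metzler matrix, then*
$$
g(t,p):=\ln\big((e^p)^\top e^{tS}e^p\big)
$$
*is jointly convex on $[0,\infty)\times\mathbb R^n$.*

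*Proof.* Fix a point $(t,p)$ and a direction $(\tau,\xi)$. Put $B:=e^{tS}$, $w:=e^p$, $P:=\operatorname{diag}(\xi)$ and $y:=2Pw+\tau Sw$. The directional derivatives of $Z:=e^g=w^\top Bw$ are $Z'=w^\top By$ and
$$
\begin{aligned}
Z''&=2w^\top BP^2w+2(Pw)^\top BPw+4\tau(Sw)^\top BPw+\tau^2(Sw)^\top BSw\\
&=y^\top By+\sum_{i,j}B_{ij}w_iw_j(\xi_i-\xi_j)^2 .
\end{aligned}
$$
Therefore
$$
Z^2g''=\Big[(w^\top Bw)(y^\top By)-(w^\top By)^2\Big]+Z\sum_{i,j}B_{ij}w_iw_j(\xi_i-\xi_j)^2. \tag{9}
$$
The bracket is nonnegative because $B$ is positive definite. The sum is nonnegative because the entries of $B$ are. ∎

For a probability vector $\mu>0$, define $\Phi(v):=\sum_i\mu_i\ln v_i$. The next lemma is a variant of an inequality of Friedland and Karlin [9].

**Lemma 2.** *Let $B$ and $S$ be nonnegative matrices, with $S$ symmetric and $B_{ij}B_{ji}\ge S_{ij}^2$ for all $i,j$. Suppose that $w>0$ satisfies $w_i(Sw)_i=\mu_i$ for all $i$. Then, for all $v>0$, we have $Bv>0$ and*
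$$
\Phi(Bv)\ge\Phi(v)+\Phi(\mu)-2\Phi(w).
$$

*Proof.* The symmetric matrix $\Pi_{ij}:=w_iS_{ij}w_j$ has row and column sums $\mu$, and $B_{ij}>0$ whenever $\Pi_{ij}>0$. Sum over these pairs and apply Jensen's inequality in each row:
$$
\Phi(Bv)\ge\sum_{i,j}\Pi_{ij}\ln\frac{\mu_iB_{ij}v_j}{\Pi_{ij}}=\Phi(v)+\Phi(\mu)-2\Phi(w)+\sum_{i,j}\Pi_{ij}\ln\frac{B_{ij}}{S_{ij}}.
$$
By symmetry, the last sum equals $\frac12\sum_{i,j}\Pi_{ij}\ln(B_{ij}B_{ji}/S_{ij}^2)\ge0$. ∎

For a Metzler matrix $X$, let $\hat X$ be the symmetric matrix with the same diagonal and with off-diagonal entries $\sqrt{X_{ij}X_{ji}}$.

**Theorem 3.** *Let $A$ be Metzler and $J$ nonnegative. For all $T_1,\dots,T_m\ge0$ with mean $T$,*
$$
\rho\big(Je^{T_mA}\cdots Je^{T_1A}\big)\ \ge\ \rho\big(\hat Je^{T\hat A}\big)^m. \tag{10}
$$
*In particular, if $A$ and $J$ are also symmetric, then for a fixed total time the left side is minimized by $T_1=\dots=T_m$.*

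The case $A=0$ is Schwenk's inequality $\rho(J)\ge\rho(\hat J)$ [19].

*Proof.* Both sides are continuous in $J$. After adding a small constant to every entry of $J$, we may therefore assume that $\hat Je^{T\hat A}$ has positive entries. Let $\rho_0$ be its spectral radius and $r>0$ its Perron vector. Put $l:=e^{T\hat A}r$, normalize $r$ so that $r^\top l=1$, and let $\mu_i:=r_il_i$. With $g$ as in Lemma 1 for $S=\hat A$, define
$$
f(t):=\Phi(\mu)+\min_{p\in\mathbb R^n}\big(g(t,p)-2\mu^\top p\big),\qquad t\ge0.
$$
The minimized expression is unchanged when a multiple of $\mathbf 1$ is added to $p$. If $\max_ip_i=0$, it is at least $\min_i\ln(e^{t\hat A})_{ii}+2\sum_i\mu_i|p_i|$. Hence the minimum is attained. By Lemma 1, $f$ is convex.

First, consider a flow of length $t$. Choose a minimizer $p$ with $g(t,p)=0$ and let $w:=e^p$. The first-order conditions read $w_i(e^{t\hat A}w)_i=\mu_i$, and $f(t)=\Phi(\mu)-2\Phi(w)$. Moreover,
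$$
(e^{tA})_{ij}(e^{tA})_{ji}\ge(e^{t\hat A})_{ij}^2.
$$
To see this, add a multiple of the identity to make $A$ nonnegative and expand the entries as sums over walks. Then pair each walk with its reversal and apply the Cauchy–Schwarz inequality. Lemma 2 now yields
$$
\Phi(e^{tA}v)\ge\Phi(v)+f(t).
$$

Second, consider a jump. For $t=T$, the vector $p=\ln r$ satisfies the first-order conditions, so it is a minimizer by convexity. Thus $f(T)=\Phi(l)-\Phi(r)$. Since $\hat Jl=\rho_0r$, the vector $w:=l/\sqrt{\rho_0}$ satisfies $w_i(\hat Jw)_i=\mu_i$. Lemma 2 yields
$$
\Phi(Jv)\ge\Phi(v)+\ln\rho_0-f(T).
$$

Combining the two estimates, we obtain
$$
\Phi(Je^{tA}v)\ge\Phi(v)+\ln\rho_0+f(t)-f(T)\qquad\text{for all }t\ge0,\ v>0. \tag{11}
$$
Convexity of $f$ gives $\sum_kf(T_k)\ge mf(T)$, so $\Phi(M_mv)\ge\Phi(v)+m\ln\rho_0$. Iterating and using $\Phi(v)\le\ln|v|_\infty$, we find $|M_m^N\mathbf 1|_\infty\ge\rho_0^{mN}$ for all $N$. Gelfand's formula gives (10). ∎

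### 4.2 Reversible and irreversible gains

**Definition 4.** The gain matrix $\Gamma_M$ is *reversible* if, for all $k\ge3$ and all distinct $i_1,\dots,i_k$,
$$
\chi_{i_1i_2}\chi_{i_2i_3}\cdots\chi_{i_ki_1}=\chi_{i_2i_1}\chi_{i_3i_2}\cdots\chi_{i_1i_k}. \tag{12}
$$

This is Kolmogorov's cycle condition [13, Section 1.5]. If it fails, some choice of flow rates makes the network oscillate. Closely related facts appear in the theory of stable determinantal polynomials [1]. We include a direct proof.

**Lemma 3.** *If $\Gamma_M$ is not reversible, then $\Gamma_M-\operatorname{diag}(c)$ has a nonreal eigenvalue for some $c\in\mathbb R^n$.*

*Proof.* Take a shortest cycle violating (12) and label it $1,\dots,k$. With indices modulo $k$, put $a_i:=\chi_{i,i+1}$ and $b_i:=\chi_{i+1,i}$. Orient the cycle so that $\alpha:=\prod a_i>\beta:=\prod b_i$.

First, there are no gains between nonconsecutive nodes of the cycle. Two such nodes split it into arcs with forward products $\alpha_1,\alpha_2>0$ and backward products $\beta_1,\beta_2$. By minimality, the two gains $\gamma,\gamma'$ between these nodes satisfy $\alpha_1\gamma=\beta_1\gamma'$ and $\alpha_2\gamma'=\beta_2\gamma$. If either gain is positive, then both are, and multiplying the equations gives $\alpha=\beta$, a contradiction.

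Second, let $X$ be the principal submatrix of $\Gamma_M-C$ on $1,\dots,k$, and let $Y$ be its tridiagonal block on $3,\dots,k$. Put $q(z):=\det(zI-Y)$ and $R(z):=(zI-Y)^{-1}$. By the Schur complement formula, a number $z$ with $q(z)\ne0$ is an eigenvalue of $X$ if
$$
\big(z+c_1-a_kb_kR_{kk}(z)\big)\big(z+c_2-a_2b_2R_{33}(z)\big)=\omega(z), \tag{13}
$$
where
$$
\omega(z):=\Big(a_1+\frac{b_2\cdots b_k}{q(z)}\Big)\Big(b_1+\frac{a_2\cdots a_k}{q(z)}\Big).
$$
Regard the factors of $\omega$ as functions of $1/q$. The second is increasing and vanishes at $-b_1/(a_2\cdots a_k)\le0$. At that point the first equals $(\alpha-\beta)/(a_2\cdots a_k)>0$. Hence $\omega<0$ for some real value $q<0$. Choose $c_4,\dots,c_k$ large, so that $q(0)$ is a nonconstant affine function of $c_3$. Then choose $c_3$ so that $\omega(0)<0$.

Now take $z=\mathrm i\varepsilon$ with $\varepsilon>0$ small. The diagonal entries of $R(z)$ depend on the gains only through the products $a_ib_i$. They therefore agree with those of $(zI-\hat Y)^{-1}$ and have nonpositive imaginary parts. So (13) reads
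$$
(x_1+\mathrm iy_1)(x_2+\mathrm iy_2)=\omega(\mathrm i\varepsilon),
$$
where $y_1,y_2>0$ tend to zero with $\varepsilon$, and $x_1,x_2\in\mathbb R$ can be set freely through $c_1,c_2$.

Fix $\varepsilon$ with $y_1y_2<-\operatorname{Re}\omega(\mathrm i\varepsilon)$. The imaginary part of $\omega(\mathrm i\varepsilon)/(x_1+\mathrm iy_1)$ exceeds $y_2$ at $x_1=0$ and tends to zero as $x_1\to\infty$. It therefore equals $y_2$ for some $x_1$, and we take $x_2$ to be the corresponding real part. Then $\mathrm i\varepsilon$ is an eigenvalue of $X$.

Last, give the remaining $c_i$ a common value $L$. As $L\to\infty$, the polynomial $L^{k-n}\det(zI-\Gamma_M+C)$ converges locally uniformly to $\det(zI-X)$. By Hurwitz's theorem, it has a nonreal zero for large $L$. ∎

We can now answer the question for the dissipative form.

**Theorem 4.** *Fix a gain matrix $\Gamma_M$ and consider data in dissipative form with uncoupled jumps.*

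1. *If $\Gamma_M$ is reversible, then equal spacing is optimal for all rates $c,d$.*
2. *If $\Gamma_M$ is not reversible, then for every $N>1$ there are rates $c,d$, a number $T^*>0$ and a timing $\theta$ that alternates between two spacings with mean at least $NT^*$, such that*
$$
\lambda(\theta)<0<\lambda(T)\qquad\text{for all }T\ge T^*.
$$

*In particular, equal spacing is optimal for all rates if and only if $\Gamma_M$ is reversible.*

*Proof.* Put $\Gamma_M$ in block triangular form with irreducible diagonal blocks. Since $J$ is diagonal, every product of matrices $Je^{tA}$ has the same block structure. Its spectral radius is the largest of those of its diagonal blocks.

*Part 1.* Within an irreducible block every edge lies on a cycle, so (12) shows that $\chi_{ij}>0$ if and only if $\chi_{ji}>0$. It also shows that the ratios $\sqrt{\chi_{ji}/\chi_{ij}}$ multiply to one around every cycle. Hence there are $s_i>0$ with $\chi_{ij}s_j/s_i=\sqrt{\chi_{ij}\chi_{ji}}$ within each block. Between different blocks, $\hat A$ vanishes.

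Thus each diagonal block of $A$ is diagonally similar to the corresponding block of $\hat A$, and $\rho(Je^{TA})=\rho(Je^{T\hat A})$. By (8) and Theorem 3,
$$
|M_m\mathbf 1|_\infty\ge\rho(M_m)\ge e^{m\lambda(t_m/m)}.
$$
So (4) holds for the solution of (7) that starts at $\mathbf 1$.

*Part 2.* A cycle violating (12) lies within one irreducible block. On the other blocks take $d_i=0$ and $c_i$ large, so that their flows are exponentially stable and jumps do not affect them. It remains to treat an irreducible $\Gamma_M$.

Choose $c$ by Lemma 3, and add a constant to all $c_i$ so that the Perron eigenvalue of $A$ is zero. A positive diagonal similarity, which leaves diagonal jump matrices unchanged, turns $A$ into a matrix $Q$ with $Q\mathbf 1=0$. There is a probability vector $\mu>0$ with $\mu^\top Q=0$ and $e^{tQ}\to\mathbf 1\mu^\top$ as $t\to\infty$.

Let $\nu$ be a nonreal eigenvalue of $Q$. Let $y\ne0$ be the real part of a corresponding eigenvector, scaled so that $|y|_\infty<1$. With $\tau:=\pi/|\operatorname{Im}\nu|$ and $\sigma:=e^{\tau\operatorname{Re}\nu}$, we have
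$$
\mu^\top y=0,\qquad e^{\tau Q}y=-\sigma y.
$$
The positive diagonal matrix $J_0:=I+\operatorname{diag}(y)$ therefore satisfies
$$
\mu^\top J_0\mathbf 1=1,\qquad \mu^\top J_0e^{\tau Q}J_0\mathbf 1=1-\sigma\sum_i\mu_iy_i^2=:a\in(0,1).
$$
Choose $b>1$ with $b^2a<1$, and define $d$ by $J:=bJ_0$. By continuity of the spectral radius,
$$
\lim_{T\to\infty}\rho(Je^{TQ})=b>1,\qquad \lim_{L\to\infty}\rho(Je^{\tau Q}Je^{LQ})=b^2a<1.
$$
The first limit gives $T^*$ with $\lambda(T)>0$ for all $T\ge T^*$. The second gives $\lambda(\theta)<0$ for $\theta=(L,\tau,L,\tau,\dots)$ and all large $L$. We take such an $L$ with $L\ge2NT^*$. ∎

**Remark 2.** In part 2, a small common decrease of the $c_i$ preserves all the inequalities and makes the flow exponentially unstable. Jumps are then indispensable, and every stabilizing equal spacing uses more than $N$ times as many of them as $\theta$ does.

**Remark 3.** By Theorem 3, part 1 extends to coupled jumps whenever one positive diagonal similarity makes both $A$ and $J$ symmetric. It also allows simultaneous jumps. Since (10) holds for every sequence of spacings, it covers event-triggered jumps in the linear network (7). Under the assumptions of part 1, any rule that achieves $x(t_m,m)\to0$ from a state $x(0,0)>0$ has $\lambda(t_m/m)<0$ for all large $m$, even if the rule reads the whole state.

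**Corollary 5.** *Consider data in dissipative form with uncoupled jumps.*

1. *Equal spacing is optimal for all rates and all gains supported on a given directed graph if and only if the graph has no simple directed cycle through three or more subsystems.*
2. *Every irreversible gain matrix can be extended by one subsystem, and given rates, so that a stabilizing timing exists but no equal spacing is stabilizing. The extension can be taken strongly connected.*

*Proof.* Without such a cycle, both sides of (12) vanish. With one, the gains can be chosen to violate (12). So the first claim follows from Theorem 4.

For the second, apply part 2 of Theorem 4 with $N=2$, and add an isolated subsystem with $c_{n+1}=1$ and $d_{n+1}=-T^*$. Then $\lambda(T)>0$ for all $T>0$, while $\lambda(\theta)<0$. Small additional gains preserve the first property by monotonicity and the second by continuity. ∎

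In the reversible case, the optimum is also essentially unique.

**Proposition 6.** *Consider data in dissipative form with uncoupled jumps. Suppose that $\Gamma_M$ is irreducible and reversible and that the $d_i$ are not all equal. If $t_m/m\to T\in(0,\infty)$ and $\lambda(\theta)=\lambda(T)$, then $\frac1m\sum_{k=1}^m|T_k-T|\to0$.*

*Proof.* The matrix $Je^{T\hat A}$ has positive entries, so (11) holds without perturbing $J$, and $\ln\rho_0=\lambda(T)$. Let $\kappa:=\partial_tg(T,\ln r)$ and
$$
\Delta(t):=f(t)-f(T)-\kappa(t-T).
$$
The convex function $g(t,p)-2\mu^\top p-\kappa t$ has a critical point at $(T,\ln r)$, so $\Delta\ge0$.

Suppose that $\Delta(t)=0$ for some $t\ne T$. Then this convex function is constant on a segment that leaves $(T,\ln r)$ in a direction $(\tau,\xi)$ with $\tau\ne0$. Both terms in (9) vanish at $(T,\ln r)$. Since $e^{T\hat A}$ has positive entries, the second term forces $\xi$ to be a multiple of $\mathbf 1$. The first then forces $\hat Ar$ to be a multiple of $r$. Hence $Jr$ is a multiple of $r$, so all $d_i$ are equal, a contradiction.

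Thus the convex function $\Delta$ vanishes only at $T$. For every $\varepsilon>0$ there is then a constant $L_\varepsilon$ with $|t-T|\le\varepsilon+L_\varepsilon\Delta(t)$ for all $t\ge0$. Summing (11) gives
$$
\lambda(\theta)\ge\lambda(T)+\limsup_{m\to\infty}\frac1m\sum_{k=1}^m\Delta(T_k),
$$
and the claim follows. ∎

### 4.3 Examples

**A network that only uneven timing stabilizes.** Consider the nonnegative states governed by
$$
\begin{aligned}
&\dot x_1=x_3,&&\dot x_2=x_1,&&\dot x_3=x_2,&&\dot x_4=-x_4,\\
&x_1^+=x_1/18.1,\quad&&x_2^+=\delta x_2,\quad&&x_3^+=\delta x_3,\quad&&x_4^+=e^4x_4.
\end{aligned}
$$
For $\delta=0$, the block of $M_m$ belonging to the first three states has spectral radius $\prod_k(\phi(T_k)/18.1)$, where $\phi(t):=\sum_{j\ge0}t^{3j}/(3j)!$. This function is increasing, and
$$
\phi(3)=6.5678\ldots,\qquad \phi(4)=18.1138\ldots,\qquad \phi(5)=49.4506\ldots
$$
Under equal spacing, the first three states require $T<4$ and the fourth requires $T>4$. However, $\phi(3)\phi(5)<325<18.1^2$. Alternating the spacings $3$ and $5+\varepsilon$ is therefore stabilizing for small $\varepsilon>0$. Both conclusions persist for small $\delta>0$.

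By Corollary 2 and Theorem 1, this stability cannot be deduced from any implication-form data with linear gains satisfying the small-gain condition, whatever functions $V_i$ and clocks are used.

**Theorem 1 fails for nonlinear gains.** Let
$$
\psi(y):=\tfrac12\max\{0,1-|y|\},\qquad \gamma(r):=r\,e^{-3+\psi(\ln r)},\qquad \gamma(0):=0.
$$
Then $\gamma\in\mathcal K_\infty$ and $\gamma(r)<r$ for $r>0$. In (2), take $c_1=c_2=-1$, $d_1=d_2=3$, $\Gamma_1(v)=\gamma(v_2)$, $\Gamma_2(v)=\gamma(v_1)$ and $K=\Gamma$. Add an isolated subsystem with $c_3=1$ and $d_3=-2.5$.

For zero input, let $y_k$ be the value of $\ln\max\{v_1,v_2\}$ just before the $k$-th jump. Then
$$
y_{k+1}\le y_k-3+\psi(y_k)+T_{k+1}.
$$
Equality holds for the system $\dot x_i=x_i$, $x_1^+=\gamma(x_2)$, $x_2^+=\gamma(x_1)$ on $x_1=x_2>0$. Under an equal spacing $T\ge2.5$, this system keeps $y_k\ge0$ if $y_1=0$. The third subsystem rules out $T\le2.5$.

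Now alternate the spacings $4.7$ and $0.5$. Across a short interval, $y_k$ drops by at least $2$, so $\psi$ is nonzero at no more than one of its ends. Over a period, $y_k$ therefore changes by at most $-6+0.5+5.2=-0.3$, and $\ln v_3$ by at most $-0.2$. This timing is stabilizing, although no equal spacing is.

## 5 Conclusion and future research

For networks with exponential rates and linear gains, the results give the following scheme for choosing jump times.

1. For implication-form data satisfying the small-gain condition, solve the convex problem (5). If it has no solution with $T>0$ and $\ell<0$, then no timing with distinct jump instants stabilizes all networks with these data.
2. For dissipative data with uncoupled jumps, check the loop condition (12). If it holds, a stabilizing timing exists exactly when $\rho(Je^{TA})<1$ for some $T>0$.
3. If (12) fails, the optimality of equal spacing depends on the rates. Inequality (10) still limits what any timing can achieve.

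We have not determined the optimal timings for irreversible gains. In particular, we do not know whether the best growth rate is always attained by a periodic pattern when it is attained at all. Exact criteria for coupled jumps in dissipative form, and for nonlinear gains, also remain open.
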